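\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ovis}{\mathcal{O}_{\mathrm{vis}}}

\title{A Weyl Law for Visibility in Sensor Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy sensor placement is driven by two functions, the order of visibility and the gain. Both are produced by one integral operator, whose kernel records which pairs of points see each other. Its singular values decide how far these functions can be compressed linearly. We determine their asymptotics in polygonal and polyhedral environments, with no general position assumption. The $n$-th singular value is $(\kappa+o(1))/n$ in the plane and $(\kappa+o(1))\log n/n$ in space, where $\kappa$ is an explicit integral over the lines of sight that graze the obstacles. This gives the asymptotic principal component spectrum of random coverage maps. In contrast, a single spherical obstacle can force singular values of order at least $n^{-3/4}$. Finally, the structure behind the law shows that the least number of sensors for $k$-fold coverage is linear in $k$ up to a polylogarithmic error.
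\end{abstract}

\section{Introduction}
Networks of cameras and high-frequency transmitters depend on unobstructed lines of sight. To design networks that survive failures, Taus and Tsai \cite{TT} place sensors greedily until most of the environment is seen $k$ times. The expensive step is the evaluation of a gain function, which they replace with a neural network. They then examine the singular values of their training data to understand its performance.

However, no theory says what the singular values of visibility data should be, even in one fixed environment. Shadows are discontinuous and move with the sensor, so smoothness gives little information. Averaging the visibility kernel over a grid yields only $O(n^{-3/4})$ in the plane and $O(n^{-2/3})$ in space.

In this paper, we ask how fast the singular values of visibility decay and which features of the environment govern them. The contributions are (i) an asymptotic formula with an explicit geometric constant, (ii) its consequences for the compression of coverage and gain data, including street-level sensors, and (iii) an estimate, with polylogarithmic error, of the number of sensors needed for multiple coverage. Examples in closed form illustrate the formula and show that it fails for curved obstacles in space.

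\subsection{Related work}
Learned gain functions appear in \cite{LT}, and principal components of the training data are studied empirically in \cite{TT0,TT}. The closest theory comes from computer graphics. Shadows of walls and grooves were analyzed as convolutions in \cite{RKB}, and Szeg\H{o}'s theorem was applied to canonical light transport configurations in \cite{MKRB}. For general scenes, the light transport operator was shown to be non-compact \cite{SMS}, and its spectrum was studied in \cite{SS}. That operator acts on surface radiance and differs from ours. To our knowledge, no asymptotic law was known for the visibility kernel of a general polygon or polyhedron.

Several of our tools are borrowed. Maximal free segments and their tangencies are the objects of the visibility complex \cite{DDP}. Our degree reduction is that of Varchenko and Gelfand \cite{VG}, and our basic estimate uses a range tree \cite{Ben}. Passing from uniform estimates to asymptotics is the method of Birman and Solomyak \cite{BS}, and we adapt the asymptotic orthogonality argument of \cite[Theorem 2.2]{PY}. Logarithms in the spectra of tensor products are well known \cite{KNN}. Rounding by the discrepancy of permutations was used for bin packing in \cite{EPR}.

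\section{The problem definition}
Let $d\in\{2,3\}$ and $m=d-1$. The free space $D=\Omega_{\mathrm{free}}\subset\mathbb R^d$ is bounded and open, with volume $|D|$. Its complement is the obstacle. Unless stated otherwise, $D$ is \emph{polyhedral}: it is the interior of a finite union of $d$-simplices that forms a manifold with boundary. Holes, tunnels, parallel edges and coplanar faces are allowed. Constants may depend on $D$, and logarithms are natural.

As in \cite{TT}, put $\phi_x(y)=1$ if $[x,y]\subset D$ and $\phi_x(y)=0$ otherwise. A list $P$ of sensors, in which repetitions are allowed, has order of visibility $\Ovis(y;P)=\sum_{x\in P}\phi_x(y)$. The gain $\mathcal G_k(x,P)$ is the increase of $\sum_{i\le k}w_i\,|\{\Ovis\ge i\}|$ when $x$ is appended to $P$. We set $w_i=0$ for $i>k$.

The \emph{visibility operator} on $L^2(D)$ is
$$Tf(x)=\int_D\phi_x(y)f(y)\,dy.$$
It is compact and self-adjoint. Integrating its kernel against the counting measure of $P$ gives $\Ovis(\cdot;P)$, and
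\begin{equation}\label{eq:gain}
\mathcal G_k(\cdot,P)=T\big[w_{\Ovis(\cdot;P)+1}\big].
\end{equation}
Let $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ be its singular values. The best approximation of $T$ of rank $n$ has error $\sigma_{n+1}(T)$ in operator norm.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{The spectrum of visibility:}

Determine the asymptotic behavior of $\sigma_n(T)$ from the geometry of $D$.
\end{minipage}}

\section{Methods}
We first describe the kernel algebraically and then state the law and its consequences. All proofs are in Appendix~\ref{app}.

\subsection{Visibility as a polynomial in comparisons}
Triangulate $\partial D$. Its simplices of dimension $d-1$ are \emph{faces}, and those of dimension $d-2$ are \emph{ridges}. Thus ridges are vertices in the plane and edges in space. For each ridge $e$, choose linearly independent affine functions $\xi_e,\eta_e$ that vanish on $e$. The slope $u_e=\eta_e/\xi_e$ labels the hyperplanes through $e$. We put $u_e=0$ where $\xi_e=0$. Define the \emph{comparisons} and their products by
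$$s_e(x,y)=\tfrac12\sgn\big(u_e(x)-u_e(y)\big),\qquad s_\alpha=\prod_{e\in\alpha}s_e.$$
Let $H$ be the union of the hyperplanes spanned by vertices and the hyperplanes $\{\xi_e=0\}$ and $\{\eta_e=0\}$.

\begin{prop}[Degree of visibility]\label{prop:degree}
There are finitely many numbers $c_j$, semialgebraic sets $E_j,F_j\subset D$, and sets $\alpha_j$ of at most $m$ ridges such that, for every $x\in D$ and almost every $y\in D$,
$$\phi_x(y)=\sum_jc_j\,\one_{E_j}(x)\,s_{\alpha_j}(x,y)\,\one_{F_j}(y).$$
\end{prop}

However many obstacles there are, each term involves at most one comparison in the plane and at most two in space.

\subsection{The Weyl law}
A \emph{chord} is a connected component of positive length of $\ell\cap\overline D$, where $\ell$ is a line not contained in $H$. This restriction affects only a null set of directions. The \emph{contacts} of a chord are its points on $\partial D$ other than its endpoints. A chord is \emph{grazing} in the following cases.
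\begin{itemize}
\item For $d=2$: it has one contact, which is a reflex vertex.
\item For $d=3$: it has exactly two contacts, which lie on skew edges.
\item For $d=3$: its only contact is a vertex at which the silhouette has a corner. That is, the local cone of the obstacle projects along the chord onto a sector of angle other than $\pi$ or $2\pi$.
\end{itemize}
The two open segments from the ends of a grazing chord to the nearest contact are its \emph{overhangs}. Let $a,b$ be their lengths. Let $L$ be the distance between the contacts, with $L=0$ if there is only one. The grazing chords parallel to a unit vector $\omega$ form a finite set $\mathcal C(\omega)$.

\begin{thm}[Weyl law for visibility]\label{thm:weyl}
For every polyhedral environment,
$$\sigma_n(T)=\big(\kappa+o(1)\big)\frac{(\log n)^{d-2}}{n}\qquad(n\to\infty),$$
where, with $d\omega$ denoting arc length or surface area,
\begin{align*}
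\kappa&=\frac1{2\pi}\int_{\mathbb S^1}\sum_{\mathcal C(\omega)}ab\;d\omega&&(d=2),\\
\kappa&=\frac1{6\pi^2}\int_{\mathbb S^2}\sum_{\mathcal C(\omega)}ab\sqrt{(2a+3L)(2b+3L)}\;d\omega&&(d=3).
\end{align*}
\end{thm}

In the plane, $\kappa>0$ exactly when there is a reflex vertex. In space, $\kappa>0$ as soon as a plane can cut a corner off the obstacle, as at a convex roof corner. Indeed, directions close to that plane give sectors of angle less than $\pi$.

The kernel jumps whenever a line of sight passes an edge. In space, such a jump alone contributes nothing to the leading term. The constant counts only corners of silhouettes and places where one edge disappears behind another.

\subsection{Compressing coverage and gain data}
The law determines the principal components of the data produced by random placement, the baseline method in \cite{TT}.

\begin{cor}\label{cor:pca}
Let $P$ consist of $N$ independent uniform points of $D$. The best affine subspace of $L^2(D)$ of dimension $n$ approximates $\Ovis(\cdot;P)$ with mean square error
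$$\frac N{|D|}\big(\kappa^2+o(1)\big)\frac{(\log n)^{2d-4}}{n}.$$
The $n$-th principal variance of $\Ovis(\cdot;P)$ and, for $N=1$, that of $\mathcal G_k(\cdot,P)$ are respectively
$$\frac N{|D|}\big(\kappa^2+o(1)\big)\frac{(\log n)^{2d-4}}{n^2},
\qquad
\frac{(w_1-w_2)^2}{|D|}\big(\kappa^4+o(1)\big)\frac{(\log n)^{4d-8}}{n^4}.$$
\end{cor}

The experiments in \cite{TT} confine the sensors to the streets. The gain then depends on only two variables, but the logarithm persists.

\begin{cor}\label{cor:street}
Let $d=3$, and let $\Sigma$ be the intersection of $D$ with a plane containing no vertex. The operator $T_\Sigma:L^2(D)\to L^2(\Sigma)$ with kernel $\phi_x(y)$ satisfies $\sigma_n(T_\Sigma)=O(\log n/n)$. If the overhangs cover a part of $\Sigma$ of positive area, then $\sigma_n(T_\Sigma)=\Theta(\log n/n)$.
\end{cor}

\subsection{The number of sensors for multiple coverage}
Proposition~\ref{prop:degree} also applies to the optimization problem of \cite{TT}. Fix $\delta\in[0,1)$. Let $N_k$ be the least length of a list $P$ with $|\{\Ovis(\cdot;P)\ge k\}|\ge(1-\delta)|D|$, and let $\tau=\inf_kN_k/k$.

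\begin{thm}\label{thm:count}
For every polyhedral environment there is a constant $C$ such that, for all $k\ge2$,
$$0\le N_k-\tau k\le\begin{cases}C\log k,&d=2,\\ C(\log k)^{5/2},&d=3.\end{cases}$$
\end{thm}

For comparison, rounding by independent sampling has fluctuations of order $\sqrt k$.

\section{Examples}
\subsection{An L-shaped room}
Let $D=(-1,1)^2\setminus[0,1]^2$. The grazing chords pass through the origin, have $a=b$, and their directions fill two quadrants. The integral of $a^2$ over a quadrant is $2$, so $\kappa=2/\pi$.

This value can be checked directly. Only the two opposite unit squares contain blocked pairs, and their slopes have the same distribution. Hence $T$ differs by rank one from $-(V+V^*)$, where $V$ acts between these squares and has the singular values $1/(\pi(j-\frac12))$ of the Volterra operator. Each occurs twice in $V+V^*$, so $\sigma_n(T)\sim2/(\pi n)$.

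\subsection{A building with and without a roof}
Extruding the room to height $2$ tensors $T$ with a rank one operator of norm $2$. Now shorten the building so that it no longer reaches the ceiling. Up to reflection, this gives $D=(-1,1)^3\setminus[0,1]^3$. The grazing chords pass through the origin, have $a=b$ and $L=0$, and their directions fill six octants. The integral of $a^3$ over an octant is $3$, so $\kappa=6/\pi^2$.

\subsection{A curved obstacle}
\begin{prop}\label{prop:ball}
For $D=\{x\in\mathbb R^3:1<|x|<2\}$, there is $c>0$ with $\sigma_n(T)\ge cn^{-3/4}$ for all $n$.
\end{prop}

The table collects the four examples.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
&L-shaped room&Extruded room&Exposed roof&Ball\\
\hline
$\sigma_n(T)$&$\sim2/(\pi n)$&$\sim4/(\pi n)$&$\sim6\log n/(\pi^2n)$&$\ge cn^{-3/4}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
We determined the leading term of the singular values of visibility in polyhedral environments and expressed it through grazing lines of sight. The results concern linear compression in a fixed environment. They do not limit nonlinear networks or describe data sets that mix many environments. We leave open the law for curved obstacles and whether the logarithms in Theorem~\ref{thm:count} are necessary.

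\appendix
\section{Proofs}\label{app}

\subsection{The degree of visibility}
\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Divide $D$ into cells by the signs, in $\{-,0,+\}$, with respect to the hyperplanes of $H$. It suffices to treat $x\in E$ and $y\in F$, where $E$ is any cell and $F$ is an open cell. We may also assume $u_e(x)\ne u_e(y)$ for all $e$. If $E=F$, then $\phi=1$ by convexity. Suppose $E\ne F$.

The function
$$\Delta_e(x,y)=\eta_e(x)\xi_e(y)-\xi_e(x)\eta_e(y)$$
is a nonzero multiple of the oriented volume spanned by $x$, $y$ and $e$. If $\xi_e=0$ on $E$, its sign is constant on $E\times F$. Otherwise call $e$ active; then $\sgn\Delta_e=\pm2s_e$ with a fixed choice of sign. The segment $[x,y]$ meets a face exactly when $E$ and $F$ lie strictly on opposite sides of its hyperplane and the suitably oriented $\Delta_e$ of its ridges are all nonnegative or all nonpositive. Thus $\phi$ is a function of the active $s_e\in\{\pm\frac12\}$, and so a multilinear polynomial in them.

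Since $E\ne F$, some linear form $\lambda$ has $\lambda(y-x)>0$ on $E\times F$. Fix $x$. Each $\Delta_e$ is linear in $y-x$. It therefore has the sign of an affine function of $(y-x)/\lambda(y-x)$, which lies in an affine space of dimension $m$. Any $m+1$ affine functions on this space have a nontrivial linear combination that is constant, so they omit a strict sign pattern. For each set $\alpha$ of $m+1$ active ridges we obtain an identity
$$\prod_{e\in\alpha}\big(\tfrac12\pm s_e(x,y)\big)=0,$$
with signs independent of $y$. It expresses $s_\alpha$ by terms of lower degree. Repeated substitution reduces the degree of $\phi$ to at most $m$. There are finitely many choices of signs, and each is valid on a semialgebraic set of $x$. Subdividing $E$ accordingly completes the proof.
\end{proof}

\subsection{Three lemmas on singular values}
Put $r_n=(\log(n+1))^{m-1}/n$ and $\Gamma(X)=\limsup_n\sigma_n(X)/r_n$. Write $\Lambda(X)$ for the limit when it exists and is finite. We use Ky Fan's inequalities
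$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y).$$
In particular, $\Gamma(X+Y)\le2\Gamma(X)+2\Gamma(Y)$.

\begin{lem}\label{lem:stable}
(a) If $\Gamma(X-X_j)\to0$ and each $\Lambda(X_j)$ exists, then $\Lambda(X)$ exists and equals $\lim_j\Lambda(X_j)$.

(b) $\Lambda$ is additive over finite direct sums.

(c) Let $Y_1,\dots,Y_J$ be self-adjoint. If each $\Lambda(Y_j)$ exists and $\sigma_n(Y_iY_j)=o(r_n^2)$ for $i\ne j$, then $\Lambda(\sum Y_j)=\sum\Lambda(Y_j)$.
\end{lem}

\begin{proof}
For $0<t<1$, Ky Fan's inequality gives
$$\frac{\Lambda(X_j)}{1+t}-\frac{\Gamma(X-X_j)}t\le\liminf_n\frac{\sigma_n(X)}{r_n}\le\Gamma(X)\le\frac{\Lambda(X_j)}{1-t}+\frac{\Gamma(X-X_j)}t.$$
Let $j\to\infty$ and then $t\to0$ to obtain (a). Part (b) holds because $\Lambda(X)=c$ is equivalent to
$$\#\{n:\sigma_n(X)>1/t\}=(c+o(1))\,t(\log t)^{m-1}\qquad(t\to\infty).$$
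For (c), let $Wf=(Y_jf)_j$. Up to operators with singular values $o(r_n^2)$, we have $(\sum Y_j)^2=W^*W$ and $WW^*=\bigoplus Y_j^2$. By the argument for (a), such errors do not change the limit of $\sigma_n/r_n^2$. Since $W^*W$ and $WW^*$ have the same nonzero eigenvalues, (b) gives the claim.
\end{proof}

Let $\mu,\nu$ be finite measures on a space $E$. Let $u=(u_1,\dots,u_j)$, with $j\in\{1,2\}$, consist of real measurable functions whose level sets are $(\mu+\nu)$-null. Denote by $S[\mu,\nu]:L^2(\nu)\to L^2(\mu)$ the operator with kernel $\prod_i\frac12\sgn(u_i(x)-u_i(y))$.

\begin{lem}\label{lem:tree}
With an absolute constant $C$,
$$\sigma_n(S[\mu,\nu])\le C\sqrt{\mu(E)\nu(E)}\;\frac{(\log(n+1))^{j-1}}n.$$
\end{lem}

\begin{proof}
Scale $\mu$ and $\nu$ to be probability measures and put $\lambda=(\mu+\nu)/2$. After expanding the signs and replacing some $u_i$ by $-u_i$, it suffices to treat the indicator of $G=\{(x,y):u_i(x)<u_i(y)\text{ for all }i\}$.

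Bisect $E$ recursively at $\lambda$-medians of $u_1$, so that each node $N$ has a lower half $N^-$ and an upper half $N^+$. Almost every pair is eventually separated. Hence $\{u_1(x)<u_1(y)\}$ is, up to a null set, the disjoint union of the rectangles $N^-\times N^+$. If $j=2$, also bisect each $N$ recursively by $u_2$. Each node $M$ of this second tree gives the rectangle $(N^-\cap M^-)\times(N^+\cap M^+)$.

In both cases $G$ is, up to a null set, a disjoint union of rectangles. Those that come from a node of $\lambda$-measure $2^{-l}$ number $(l+1)^{j-1}2^l$, and each has $\mu\otimes\nu$-measure at most $4^{1-l}$. The rectangles with $l<J$ give an operator of rank at most $R=J^{j-1}2^J$. The others give an operator whose squared Hilbert--Schmidt norm is at most $CJ^{j-1}2^{-J}$. Therefore
$$\sigma_{2R}\le\big(CJ^{j-1}2^{-J}/R\big)^{1/2}=\sqrt C\,2^{-J}.$$
Monotonicity and $\sigma_1\le1$ give the bound for all $n$.
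\end{proof}

Write $pS_\alpha q$ for the operator on $L^2(D)$ with kernel $p(x)s_\alpha(x,y)q(y)$. For real $p,q$ it has the singular values of $S[p^2dx,q^2dx]$ with $u=u_\alpha:=(u_e)_{e\in\alpha}$. For empty $\alpha$ its rank is at most one. Thus
\begin{equation}\label{eq:bound}
\Gamma(pS_\alpha q)\le C\|p\|_2\|q\|_2\ \text{ if }|\alpha|=m,\qquad\Gamma(pS_\alpha q)=0\ \text{ if }|\alpha|<m.
\end{equation}

For an axis-parallel cube $Q\subset\mathbb R^m$ of side $h$, let $S_Q$ be the operator on $L^2(Q)$ with kernel $\prod_i\frac12\sgn(t_i-t_i')$. Integration shows that it is diagonal in the orthonormal basis $e_{\mathbf n}(t)=h^{-m/2}e^{i\pi\mathbf n\cdot t/h}$, where all entries of $\mathbf n\in\mathbb Z^m$ are odd. The eigenvalues are $\prod_j h/(i\pi n_j)$. The number of odd vectors with $\prod|n_j|\le t$ is asymptotic to $t(\log t)^{m-1}$, so $\Lambda(S_Q)=\pi^{-m}|Q|$.

\begin{lem}\label{lem:model}
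If $j=m$ and the images of $\mu,\nu$ under $u$ have densities $f,g$, then
$$\Lambda(S[\mu,\nu])=\pi^{-m}\int_{\mathbb R^m}\sqrt{fg}.$$
\end{lem}

\begin{proof}
The map $F\mapsto(F/\sqrt f)\circ u$ is an isometry from $L^2(\{f>0\})$ into $L^2(\mu)$, and likewise for $\nu$. We may therefore replace the operator with the one on $L^2(\mathbb R^m)$ whose kernel is
$$\sqrt{f(t)}\,\prod_i\tfrac12\sgn(t_i-t_i')\,\sqrt{g(t')}.$$
By Lemmas~\ref{lem:tree} and~\ref{lem:stable}(a), it suffices to treat $\sqrt f,\sqrt g$ in a dense subset of the nonnegative functions in $L^2$. Take step functions on finitely many cubes of a grid. On a block between different cubes one comparison is constant, so that block has $\Gamma=0$. The diagonal blocks form the direct sum of the operators $\sqrt{f_Qg_Q}\,S_Q$, and Lemma~\ref{lem:stable} applies.
\end{proof}

\subsection{The local form of visibility}
A chord is not contained in $H$, so each contact lies on a ridge, and a contact at a vertex is the only contact. In space, any two contacts are interior to skew edges. The common transversals of three pairwise skew lines lie on a nonsingular quadric. Let $Z_0$ be the union of $H$ and, if $d=3$, these quadrics for all pairwise skew triples of edges. A chord through a point outside $Z_0$ has at most $m$ contacts.

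The \emph{type} of a grazing chord is a set $\alpha$ of $m$ ridges. It consists of the vertex touched in the plane, the two skew edges touched, or the two edges whose projections bound the sector. For a type $\alpha$, the map $u_\alpha$ is a submersion off $H$. It is constant on each chord of that type, apart from points in $H$. A chord of type $\alpha$ is determined by its value of $u_\alpha$, and also by its direction: either determines the line, and the chord contains the line's intersections with the ridges of $\alpha$.

Fix one ridge $e$ in each type $\alpha$. A chord of type $\alpha$ crosses $\{\xi_e=0\}$ only at its contact with $e$. Thus $\xi_e$ is positive on one overhang and negative on the other. Let $A_\alpha$ and $B_\alpha$ be the unions of the positive and negative overhangs, with $H$ removed. These sets are disjoint.

\begin{lem}\label{lem:local}
Let $x_0,y_0\in D\setminus Z_0$. Near $(x_0,y_0)$, the kernel $\phi$ agrees almost everywhere with a polynomial in the comparisons. It has degree less than $m$ unless $x_0,y_0$ lie on opposite overhangs of a grazing chord. If that chord has type $\alpha$ and $x_0\in A_\alpha$, the polynomial is $\varepsilon s_\alpha$ plus terms of lower degree, where $\varepsilon=\pm1$ depends only on the chord.
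\end{lem}

\begin{proof}
If $[x_0,y_0]$ lies in $D$ or leaves $\overline D$, then $\phi$ is locally constant. Otherwise the segment lies in a chord and contains between one and $m$ contacts. Nearby segments can meet the obstacle only near these contacts.

At a vertex $e$ in the plane, or an interior point of an edge $e$ in space, the obstacle is a wedge on one side of the segment. A nearby segment avoids it exactly when $\Delta_e$ has the appropriate sign. One such contact gives $\phi=\frac12\pm s_e$. Two give
\begin{equation}\label{eq:product}
\phi=\big(\tfrac12\pm s_e\big)\big(\tfrac12\pm s_{e'}\big).
\end{equation}

It remains to treat a vertex in space. Neither direction of the segment belongs to the local cone of the obstacle. Hence nearby lines can meet this cone only near the vertex, and its projection along the segment is the union of the projections of its faces. The faces form a cycle, so the projection is a sector or the whole plane. Since $x_0\notin H$, non-collinear edges at the vertex have linearly independent projections. The cyclic order of the projected edges and the edges bounding the sector are therefore the same for nearby directions. A nearby segment is blocked exactly when it projects into the sector. The whole plane gives $\phi=0$. An angle of $\pi$ comes from collinear edges and gives $\frac12\pm s_e$. Any other angle gives the product in \eqref{eq:product} or one minus that product.

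Finally, the required signs of the $\Delta_e$ depend only on the oriented chord, and each $\xi_e$ with $e\in\alpha$ has constant sign on each overhang. Hence $\varepsilon$ depends only on the chord.
\end{proof}

\subsection{The Weyl law}
\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
For $x\in A_\alpha$, let $p_\alpha(x)$ be the sign $\varepsilon$ of the chord of type $\alpha$ through $x$. Put $p_\alpha=0$ elsewhere and $q_\alpha=\one_{B_\alpha}$. Define
$$X_\alpha=p_\alpha S_\alpha q_\alpha,\qquad T_0=\sum_\alpha(X_\alpha+X_\alpha^*).$$
For a type $\beta=\{e,e'\}$ in space, put $W_\beta=\nabla u_e\times\nabla u_{e'}$. For $\beta=\{e\}$ in the plane, put $W_\beta=\nabla^\perp u_e$. Off $H$, this field is smooth, nonzero, divergence free, and tangent to the fibers of $u_\beta$.

Enlarge $Z_0$ to a closed null set $Z$ such that on $D\setminus Z$:
\begin{itemize}
\item all $p_\alpha$ and $q_\alpha$ are locally constant;
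\item each function $W_\beta\cdot\nabla u_e$, for any type $\beta$ and ridge $e$, vanishes everywhere or nowhere.
\end{itemize}
This is possible because the first functions are semialgebraic with finitely many values and the second are rational.

\medskip\noindent\emph{Step 1: $\Gamma(T-T_0)=0$.}
Let $x_0,y_0\in D\setminus Z$. Near this pair, the kernel of $X_\alpha$ is $p_\alpha(x_0)q_\alpha(y_0)s_\alpha$. It vanishes or contains a locally constant comparison unless
$$x_0\in A_\alpha,\qquad y_0\in B_\alpha,\qquad u_\alpha(x_0)=u_\alpha(y_0).$$
These conditions say that the points lie on the positive and negative overhangs of one chord of type $\alpha$. The kernel is then the leading term in Lemma~\ref{lem:local}. By symmetry, $X_\alpha^*$ accounts for the opposite order of the points. Thus the kernel of $T-T_0$ locally agrees almost everywhere with a polynomial of degree less than $m$.

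Let $K\subset D\setminus Z$ be compact. By the Lebesgue number lemma, $K$ has a finite partition such that one such polynomial serves on each product of two parts. Hence $\Gamma(\one_K(T-T_0)\one_K)=0$ by \eqref{eq:bound}. By Proposition~\ref{prop:degree}, $T-T_0$ is a fixed finite sum of operators $pS_\alpha q$ with bounded $p,q$ and $|\alpha|\le m$. Applying \eqref{eq:bound} to the parts outside $K\times K$ gives
$$\Gamma(T-T_0)\le C|D\setminus K|^{1/2},$$
with $C$ independent of $K$. The right side can be made arbitrarily small.

\medskip\noindent\emph{Step 2: the contributions of different types add.}
Approximate $p_\alpha,q_\alpha$ in $L^2$ by real smooth functions $\tilde p_\alpha,\tilde q_\alpha$ with compact supports in the open sets $A_\alpha\setminus Z$ and $B_\alpha\setminus Z$. Put $\tilde X_\alpha=\tilde p_\alpha S_\alpha\tilde q_\alpha$ and $Y_\alpha=\tilde X_\alpha+\tilde X_\alpha^*$. The limit $\Lambda(\tilde X_\alpha)$ exists by Lemma~\ref{lem:model}. Since $A_\alpha\cap B_\alpha=\emptyset$, we have $\Lambda(Y_\alpha)=2\Lambda(\tilde X_\alpha)$. We claim that
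\begin{equation}\label{eq:orth}
\sigma_n(Y_\alpha Y_\beta)=o(r_n^2)\qquad(\alpha\ne\beta).
\end{equation}

Let $K$ now be the union of all the supports. Choose a cube $Q$, of side $h$, containing every $u_\alpha(K)$ in its interior. As $u_\alpha$ is a submersion near $K$,
\begin{equation}\label{eq:pull}
\|f\circ u_\alpha\|_{L^2(K)}\le C\|f\|_{L^2(Q)}.
\end{equation}
Write $U_{\alpha,p}f=p\cdot(f\circ u_\alpha)$. Then $\tilde X_\alpha=U_{\alpha,\tilde p_\alpha}S_QU_{\alpha,\tilde q_\alpha}^*$ and $S_Q^*=\pm S_Q$. Up to bounded outer factors, each of the four terms of $Y_\alpha Y_\beta$ is $S_QMS_Q$, where
$$M=U_{\alpha,p}^*U_{\beta,q},\qquad p\in\{\tilde p_\alpha,\tilde q_\alpha\},\quad q\in\{\tilde p_\beta,\tilde q_\beta\}.$$
By Ky Fan's product inequality, it suffices to show $\Gamma(S_QM)=0$. We may assume $pq\not\equiv0$, since otherwise $M=0$.

Let $I_R$ consist of the odd vectors $\mathbf n$ with all $|n_i|\ge R$ and, if $m=2$, with $\max|n_i|\ge R\min|n_i|$. Let $\Pi_R$ project onto the corresponding $e_{\mathbf n}$. Only $O_R(t)$ odd vectors outside $I_R$ have $\prod|n_i|\le t$, and for $m=1$ there are only finitely many outside $I_R$. Hence $\Gamma(S_Q(1-\Pi_R))=0$, and
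\begin{equation}\label{eq:cut}
\Gamma(S_QM)\le2\Gamma(S_Q)\,\|\Pi_RM\|.
\end{equation}

Put $\gamma=(W_\beta\cdot\nabla u_e)_{e\in\alpha}$. Through a point where $pq\ne0$ pass chords of both types. They are different chords, so their directions differ and $\gamma\ne0$ there. By the choice of $Z$, each component of $\gamma$ is either identically zero or bounded away from zero on $K$. For $\mathbf n\in I_R$, let $n_*=\max\{|n_i|:\gamma_i\not\equiv0\}\ge R$. When $R$ is large, one term dominates in $\mathbf n\cdot\gamma$, so $|\mathbf n\cdot\gamma|\ge cn_*$ on $K$. Each derivative of $\mathbf n\cdot\gamma$ is $O(n_*)$ there. It follows that the functions
$$\psi_{\mathbf n}=W_\beta\cdot\nabla\Big(\frac{pq}{\mathbf n\cdot\gamma}\Big)$$
are smooth, supported in $K$, and $O(1/R)$ in each $C^l$ norm, uniformly in $\mathbf n\in I_R$. Writing $\psi_{\mathbf n}(x)=\int\hat\psi_{\mathbf n}(\zeta)e^{i\zeta\cdot x}d\zeta$, we obtain
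$$|\hat\psi_{\mathbf n}(\zeta)|\le CR^{-1}(1+|\zeta|)^{-d-1}.$$

Take a finite sum $f=\sum_{\mathbf n\in I_R}f_{\mathbf n}e_{\mathbf n}$ and a smooth $g$. The field $W_\beta$ is divergence free and annihilates $g\circ u_\beta$. Integration by parts along it gives
$$\langle f,Mg\rangle=\int pq\,f(u_\alpha)\overline{g(u_\beta)}\,dx
=\frac{ih}\pi\int\sum_{\mathbf n}f_{\mathbf n}\psi_{\mathbf n}e_{\mathbf n}(u_\alpha)\,\overline{g(u_\beta)}\,dx.$$
By Minkowski's inequality, \eqref{eq:pull} and Parseval's identity,
$$\Big\|\sum_{\mathbf n}f_{\mathbf n}\psi_{\mathbf n}e_{\mathbf n}(u_\alpha)\Big\|_{L^2(K)}
\le\int\Big\|\sum_{\mathbf n}f_{\mathbf n}\hat\psi_{\mathbf n}(\zeta)e_{\mathbf n}(u_\alpha)\Big\|_{L^2(K)}d\zeta\le\frac CR\|f\|_2.$$
Using \eqref{eq:pull} also for $g$, we get $\|\Pi_RM\|\le C/R$. Letting $R\to\infty$ in \eqref{eq:cut} proves \eqref{eq:orth}.

Lemma~\ref{lem:stable}(c) now gives $\Lambda(\sum Y_\alpha)=2\sum\Lambda(\tilde X_\alpha)$. Let the smooth functions tend to $p_\alpha$ and $q_\alpha$. By \eqref{eq:bound}, Lemma~\ref{lem:stable}(a) and Step 1,
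\begin{equation}\label{eq:sum}
\Lambda(T)=2\sum_\alpha\Lambda(X_\alpha).
\end{equation}

\medskip\noindent\emph{Step 3: the constant.}
By Lemma~\ref{lem:model}, $\pi^m\Lambda(X_\alpha)$ is the Hellinger integral $\int\sqrt{d\mu\,d\nu}$ of the images under $u_\alpha$ of volume on $A_\alpha$ and on $B_\alpha$. This integral is invariant under Borel bijections. We may therefore label a chord by its direction $\omega$, oriented toward its positive overhang, in place of its value of $u_\alpha$. Let $\mathcal U_\alpha$ be the set of these directions.

Parametrize the positive overhangs by $z(\omega)+t\omega$ with $0<t<a$, where $z(\omega)$ is the adjacent contact. The Jacobian is $|\det(tI+G)|$, where $G$ is the differential of $z$ followed by projection onto $\omega^\perp$. At a vertex, $G=0$ and the Jacobian is $t^m$. For two edges, each of the contacts $z$ and $z-L\omega$ moves along a line. Hence both $G$ and $G-LI$ are singular, so $G$ has eigenvalues $0$ and $L$, and the Jacobian is $t(t+L)$. Integrating in $t$ gives the density
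$$v(a)=\frac{a^2}2\quad(d=2),\qquad v(a)=\frac{a^2(2a+3L)}6\quad(d=3).$$
The negative overhangs give $v(b)$ in the same way. Thus
$$\Lambda(X_\alpha)=\pi^{-m}\int_{\mathcal U_\alpha}\sqrt{v(a)v(b)}\,d\omega.$$
Each chord belongs to both $\mathcal C(\omega)$ and $\mathcal C(-\omega)$, which accounts for the factor $2$ in \eqref{eq:sum}. Hence $\Lambda(T)=\kappa$.
\end{proof}

\subsection{Compression}
\begin{proof}[Proof of Corollary~\ref{cor:pca}]
Let $\Pi$ project onto the constants. Since $\langle f,\phi_x\rangle=Tf(x)$, the covariance operator of $\Ovis(\cdot;P)$ is $N|D|^{-1}T(1-\Pi)T$. By \eqref{eq:gain},
$$\mathcal G_k(\cdot,\{x\})=w_1T\one-(w_1-w_2)T\phi_x,$$
which has covariance $(w_1-w_2)^2|D|^{-1}T^2(1-\Pi)T^2$. These operators differ by rank at most one from multiples of $T^2$ and $T^4$. Interlacing and Theorem~\ref{thm:weyl} give the principal variances. The least mean square error is the sum of the variances after the $n$-th.
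\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:street}]
The level sets of each $u_e$ have zero area in $\Sigma$, so Proposition~\ref{prop:degree} and Lemma~\ref{lem:tree} give the upper bound.

For the lower bound, $Z_0$ has zero area in $\Sigma$, and only finitely many grazing chords lie in the plane of $\Sigma$. Choose $x_0\in\Sigma\setminus Z_0$ on an overhang of a chord transverse to $\Sigma$, say of type $\alpha$. Choose $y_0\notin Z_0$ on the other overhang. Compress $T_\Sigma$ to small neighborhoods of $x_0$ in $\Sigma$ and $y_0$ in $D$. The formulas in the proof of Lemma~\ref{lem:local} hold whenever no comparison vanishes, so the compressed kernel is $\pm s_\alpha$ plus terms of lower degree. Both image measures have positive densities near $u_\alpha(x_0)=u_\alpha(y_0)$. By Lemmas~\ref{lem:stable}--\ref{lem:model}, the compression has $\Lambda>0$. Compression does not increase singular values.
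\end{proof}

\subsection{The number of sensors}
The discrepancy of a finite set system is the minimum, over colorings of its points by $\pm1$, of the largest absolute sum over a set. Its hereditary discrepancy is the maximum discrepancy of its restrictions. We use three known results.
\begin{itemize}
\item Real weights on the points can be rounded up or down so that the weight of each set changes by at most twice the hereditary discrepancy \cite{LSV}.
\item The prefixes of $r$ orderings of $n$ points have discrepancy $O(r\log n)$ \cite{Boh}.
\item A system of $M\ge2$ sets has hereditary discrepancy $O(\gamma_2\sqrt{\log M})$, where $\gamma_2$ is the factorization norm of its incidence matrix. This norm is multiplicative under Kronecker products, does not grow when columns are deleted, repeated or set to zero, and is $O(\log n)$ for the $n\times n$ triangular matrix of ones \cite{MNT}.
\end{itemize}

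\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $P_0$ contain one point of each open cell of $D\setminus H$. It sees almost all of $D$, so $\tau$ is finite. The lower bound is the definition of $\tau$.

Choose $K$ with $N_K/K\le\tau+1/k$. Give each entry of an optimal list for order $K$ the weight $k/K$. The total weight is at most $\tau k+1$, and every point of a set $G$ with $|G|\ge(1-\delta)|D|$ sees weight at least $k$. Keep the integer parts of the weights. It remains to round the fractional parts.

For each ridge $e$, sort the entries by $u_e$ and cut the order into $O(k)$ consecutive blocks of weight at most $2$. Let $\mathcal F$ consist of all intersections of $D$, or of one set $E_j$ from Proposition~\ref{prop:degree}, with at most $m$ prefixes made of whole blocks. Then $|\mathcal F|=O(k^m)$. By Carath\'eodory's theorem, there are nonnegative weights supported on at most $|\mathcal F|$ entries that give every set of $\mathcal F$ the same weight as before. Restrict $\mathcal F$ to these entries.

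For $m=1$, its sets are prefixes of a bounded number of orderings, obtained by listing the entries in $E_j$ first. For $m=2$, its incidence matrix consists of a bounded number of parts. Each arises from a Kronecker product of at most two triangular matrices of size $O(k)$ by the column operations above, so $\gamma_2=O(\log^2k)$. The cited results give nonnegative integer weights with error at most $\rho$ on every set of $\mathcal F$, where $\rho=C\log k$ for $m=1$ and $\rho=C(\log k)^{5/2}$ for $m=2$.

Each block has old weight at most $2$ and new weight at most $2+2\rho$. For $|\alpha|\le m$ and arbitrary $t_e$, the entries in $E_j\cap\{u_e<t_e\text{ for all }e\in\alpha\}$ differ from a member of $\mathcal F$ only within $m$ blocks. Their weight therefore changes by $O(\rho)$. Apart from ties, $s_e=\frac12-\one_{\{u_e(x)<u_e(y)\}}$. Proposition~\ref{prop:degree} then shows that the weight seen by almost every $y$ changes by $O(\rho)$. Adding $O(\rho)$ copies of $P_0$ restores order $k$ almost everywhere on $G$. The resulting list has length at most $\tau k+O(\rho)$.
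\end{proof}

\subsection{The spherical obstacle}
\begin{proof}[Proof of Proposition~\ref{prop:ball}]
A point $x$ sees a cap of the unit sphere of angular radius $\vartheta(x)=\arccos(1/|x|)\in(0,\pi/3)$. By separation, two points see each other exactly when their open caps meet, that is, when the angle between them is less than $\vartheta(x)+\vartheta(y)$.

By the Funk--Hecke formula, $T$ acts on the radial coefficient of each spherical harmonic of degree $l\ge1$ as an operator $T_l$ with kernel $k_l(\vartheta+\vartheta')$, where
$$k_l(t)=2\pi\int_{\cos t}^1P_l(s)\,ds=\frac{2\pi}{2l+1}(P_{l-1}-P_{l+1})(\cos t).$$
Laplace's formula for the Legendre polynomials is
$$P_l(\cos t)=\sqrt{2/(\pi l\sin t)}\,\cos\big((l+\tfrac12)t-\tfrac\pi4\big)+O(l^{-3/2}),$$
uniformly on compact subsets of $(0,\pi)$. It gives
$$k_l(t)=\sqrt{8\pi\sin t}\;l^{-3/2}\sin\big((l+\tfrac12)t-\tfrac\pi4\big)+O(l^{-5/2}).$$
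Integrate this kernel against $\chi(\vartheta)e^{-i(l+1/2)\vartheta}$ in each variable, where $\chi\ge0$ is a fixed nonzero smooth function with compact support in $(0,\pi/3)$. The oscillation of one exponential in the sine cancels, leaving a nonzero constant times $l^{-3/2}$. The other contributes $o(l^{-3/2})$ by the Riemann--Lebesgue lemma. Hence $\|T_l\|\ge cl^{-3/2}$ for large $l$. Each $T_l$ occurs $2l+1$ times, so the degrees from $l$ to $2l$ supply at least $l^2$ singular values that are at least $c(2l)^{-3/2}$.
\end{proof}

\end{document}
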